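\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\SI}{\mathrm{I}}
\newcommand{\DI}{\mathrm{DI}}
\newcommand{\DU}{\mathrm{D}}

\title{\LARGE\bf Informed Adversaries in Coordination Games on Rings:\\ Short Proofs and a Corrected Dynamic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much welfare can an adversary destroy by influencing a fraction $\gamma$ of the agents on a ring, when they play a coordination game with payoff gain $\alpha$ and follow log-linear learning? How much machinery does it take to find out? Paarporn, Canty, Brown, Alizadeh and Marden addressed the first question with two integer programs, one for static and one for dynamic adversaries who know the network. We give short proofs based on counting segments of equal actions. For $\alpha\in[0,1)$ we reprove their tight static bound, with unspent budget allowed in the program. We also reprove that, on large rings, a static informed adversary overtakes a dynamic uninformed one exactly at $\gamma=\alpha$, where the latter places its influence independently of the state. Their lower bound for dynamic informed adversaries is false as stated. For $\alpha\in(0,1)$ and stationary policies we prove that the damage they claim is achievable, and we find the true large-ring limit in closed form.
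\end{abstract}

\section{Introduction}

Log-linear learning leads the agents of a graphical coordination game to the best convention. An adversary that poses as a neighbor of some agents can spoil this guarantee. The central result of Paarporn et al.\ \cite{PCBAM} measures the damage on ring graphs. It has a static part \cite[Thm.~3.1]{PCBAM} and a dynamic part \cite[Thm.~3.2]{PCBAM}, and it leads to a comparison between information and sophistication \cite[Thm.~3.3]{PCBAM}.

This paper looks for the shortest route to these results. For the dynamic part, that route also shows that the published bound needs to be replaced. We first fix the model, which is that of \cite{PCBAM}.

\subsection{Model: Coordination on a Ring}

Each of $n\ge3$ agents on a ring plays $x$ or $y$. An edge pays each of its endpoints $1+\alpha$ if both play $x$, $1$ if both play $y$, and $0$ otherwise. Here $\alpha\in[0,1)$. An agent's utility is the sum over its two edges. The welfare $W(a)$ of a state $a\in\{x,y\}^n$ is the sum of the utilities, and its efficiency is $\eta(a)=W(a)/W(\vec x)$, where $\vec x$ and $\vec y$ denote the constant states.

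A \emph{wall} is an edge whose endpoints disagree, and a \emph{segment} is the arc between two consecutive walls. Suppose $a$ has $2m$ walls, $X$ agents playing $x$ and $Y$ agents playing $y$. Counting edges gives
\begin{equation}\label{eq:W}
\tfrac12W(a)=(1+\alpha)n-\alpha Y-(2+\alpha)m,
\end{equation}
or equivalently
\begin{equation}\label{eq:g}
\eta(a)=\frac{1-g(a)/n}{1+\alpha},\qquad g(a):=(2+\alpha)m-\alpha X .
\end{equation}

In each step of \emph{log-linear learning}, a uniformly random agent picks an action with probability proportional to $e^{\beta\cdot\text{utility}}$. A state is (stochastically) \emph{stable} if its stationary probability has a positive limit as $\beta\to\infty$.

\subsection{Models of the Adversary}

A \emph{placement} is a pair of disjoint sets of agents $S_x,S_y$ with $|S_x|+|S_y|\le\gamma n$. An agent in $S_x$ carries an \emph{$x$-node}, which adds $1+\alpha$ to its utility for $x$. An agent in $S_y$ carries a \emph{$y$-node}, which adds $1$ to its utility for $y$. These bonuses affect learning but do not count toward $W$. The efficiency of a policy is the least efficiency of a stable state. We consider three classes.

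\begin{itemize}
\item A \emph{static informed} policy is one fixed placement.
\item A \emph{dynamic informed} policy assigns to each state a placement, or a distribution over placements. As in \cite{PCBAM}, it is stationary.
\item A \emph{dynamic uninformed} policy draws the placement afresh at each step from a distribution that does not depend on the state. It is evaluated on the ordering of the agents around the ring that is best for the system.
\end{itemize}

The third class is described only informally in \cite{PCBAM}. Our definition follows the way uninformed policies are analyzed there. Policies do not depend on $\beta$. We write $\eta_\SI(n)$, $\eta_\DI(n)$ and $\eta_\DU(n)$ for the infimum of the efficiency over each class. All three equal $1$ if $\gamma=0$.

\subsection{Summary of Results}

Theorem~\ref{thm:static} is the static bound of \cite{PCBAM}. We keep their division into segments. One formula handles all local deviations, and planar convexity replaces the calculation with repetition vectors and mediants. The comparison, Theorem~\ref{thm:compare}, then takes a few lines.

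Theorem~\ref{thm:dynamic} treats dynamic informed policies for $\alpha\in(0,1)$. The argument in \cite{PCBAM} uses five lemmas and two propositions to classify recurrent classes, group them into subgraphs and assemble a resistance tree. Ours rests on one fact: creating a pair of walls has resistance at least $1-\alpha$, and the adversary can achieve this value. The lower bound follows by balancing the flow across one cut. For the upper bound we build the target one segment at a time, so that the optimal tree is a path with one extra edge.

We cannot prove \cite[Thm.~3.2]{PCBAM} as stated, because its lower bound fails. At $\alpha=\gamma=1/4$ it gives $7/10$, while the true limit is $5/8$. Its achievability half follows from our result (Corollary~\ref{cor:old}). We do not treat static uninformed policies or the more highly connected rings of \cite[Sec.~II]{PCBAM}.

\subsection{Related Work}

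Adversaries posing as neighbors were studied by Borowski and Marden \cite{BM} and by Brown, Borowski and Marden \cite{BBM}. The latter determine when fixed, random and mobile adversaries can stabilize $\vec y$ on a ring. Welfare became the objective in \cite{CBAM} and its extension \cite{PCBAM}. Other work takes the defender's side \cite{PAM,CB}. We know of no other proof of the ring bounds and no earlier correction.

Several ingredients below come from \cite{PCBAM}: the segment costs and their necessity, the placement of $y$-nodes (up to rounding), the use of defensive nodes with one offensive node, and the partly fixed uninformed policy. Reaching a state through a chain of cheap steps is in the spirit of Ellison \cite{Ellison}. The only results we use without proof are the standard descriptions of stable states due to Blume \cite{Blume} and Young \cite{Young}.

\section{The Damage Done on Ring Graphs}

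\subsection{Static Informed Policies}

Write $[z]_+=\max\{z,0\}$ and $\ell^*=\lceil(2+\alpha)/(1-\alpha)\rceil$, and let
\[
c_x(u)=\Big\lceil\frac{[2-\alpha(u-1)]_+}{1+\alpha}\Big\rceil,\quad
c_y(v)=\lceil\alpha(v+1)\rceil+2 .
\]
A \emph{pattern} is a word $p=x^uy^v$ with $u\ge2$ and $v\ge\ell^*$. It has length $n_p=u+v$, cost $c_p=c_x(u)+c_y(v)$, gain $g_p=2+\alpha-\alpha u$ and surplus $s_p=\gamma n_p-c_p$. Let $G_\SI$ be the supremum of the numbers
\begin{equation}\label{eq:prog}
\begin{aligned}
&\frac{g_p}{n_p}&&\text{for } s_p\ge0,\\
&\frac{g_p-(s_p/s_q)g_q}{n_p-(s_p/s_q)n_q}&&\text{for } s_p>0>s_q .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:static}
Let $\alpha\in[0,1)$ and $\gamma\in(0,1]$. Then $\eta_\SI(n)\ge(1-G_\SI)/(1+\alpha)$ for every $n$, and $\eta_\SI(n)$ converges to this bound.
\end{theorem}

The bound is the program (SI-OPT) of \cite{PCBAM}, except that the first line of \eqref{eq:prog} is printed there with $s_p=0$. Unspent budget has to be allowed: for $\alpha=1/2$ and $\gamma=1$ every surplus is positive, so the printed program is infeasible. The next statement shows that the change matters only beyond saturation, where it gives the value asserted in \cite[Thm.~3.4]{PCBAM}.

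\begin{corollary}\label{cor:sat}
Let $\alpha\in[0,1)$, $\gamma\in(0,1]$ and $\gamma^*=(\ell^*+c_x(2))/(\ell^*+2)$. Then $G_\SI\le(2-\alpha)/(\ell^*+2)$, with equality if and only if $\gamma\ge\gamma^*$. For $\gamma\le\gamma^*$, replacing $s_p\ge0$ by $s_p=0$ does not change $G_\SI$.
\end{corollary}

\subsection{Dynamic Informed Policies}

For $\alpha\ge1/2$ put $G_\DI=(2-\alpha)\min\{\gamma/2,1/4\}$. For $\alpha<1/2$ put
\begin{gather*}
G_\DI=(2-\alpha)\nu_1-\min\{9\alpha,2-\alpha\}\,[\nu_1-\nu_0]_+,\\
\nu_0=\frac{2+3\gamma}{18},\qquad
\nu_1=\min\Big\{\frac\gamma2,\frac{2+\gamma}{12}\Big\}.
\end{gather*}

\begin{theorem}\label{thm:dynamic}
Let $\alpha\in(0,1)$ and $\gamma\in(0,1]$. Then
\[
\lim_{n\to\infty}\eta_\DI(n)=\frac{1-G_\DI}{1+\alpha},
\]
and $\eta_\DI(n)$ is never more than $2/n$ below this limit. The limit is achieved by deterministic policies.
\end{theorem}

For $\gamma\le1/3$ both formulas reduce to $G_\DI=(2-\alpha)\gamma/2$. The value proposed in \cite[Thm.~3.2]{PCBAM} is instead $(1-G')/(1+\alpha)$. Here $G'$ is defined by \eqref{eq:prog} with different costs: $c_p=4$ if $\alpha<1/2$ and $u\le1+\lfloor(1-\alpha)/\alpha\rfloor$, and $c_p=2$ otherwise. That formula also needs $\alpha>0$.

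\begin{corollary}\label{cor:old}
Let $\alpha\in(0,1)$ and $\gamma\in(0,1]$. Then $G'\le G_\DI$, with equality if $\alpha\ge1/2$ and $\gamma\le2/(\ell^*+2)$. For $\alpha=\gamma=1/4$ we have $G'=1/8$ and $G_\DI=7/32$. This holds with either $s_p\ge0$ or $s_p=0$ in \eqref{eq:prog}.
\end{corollary}

The discrepancy has two causes. First, the constraint $v\ge\ell^*$ is derived in \cite{PCBAM} for one particular policy. Other policies escape it by creating $x$-segments inside $y$-segments. Second, short $x$-segments need not have nodes reserved for them, since the same two nodes can defend either side of a segment's walls as its length changes.

\subsection{Information Versus Sophistication}

\begin{theorem}\label{thm:compare}
Let $\alpha\in[0,1)$ and $\gamma\in(0,1]$. Then $\lim\eta_\DU(n)=1/(1+\alpha)$. The limit of $\eta_\SI(n)$ is greater than this if $\gamma<\alpha$, equal if $\gamma=\alpha$, and smaller if $\gamma>\alpha$.
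\end{theorem}

The first claim is proved in Section~\ref{sec:uninf}. The rest, and both corollaries, are proved in the Appendix.

\section{Proofs: Static Policies}

With a fixed placement the game has the potential \cite{MS}
\begin{multline*}
\phi(a)=\tfrac12W(a)+(1+\alpha)\,|\{i\in S_x:a_i=x\}|\\
+|\{i\in S_y:a_i=y\}| .
\end{multline*}
The stationary distribution is proportional to $e^{\beta\phi}$, so the stable states are the maximizers of $\phi$ \cite{Blume}. We first find which states can be maximizers, and then optimize over them.

\begin{lemma}\label{lem:static}
A nonconstant state $a$ is stable under some static policy if and only if it is a cyclic concatenation of patterns of total cost at most $\gamma n$.
\end{lemma}

\begin{proof}
Flip an arc of $j$ agents that lies within one segment and touches $e\in\{0,1,2\}$ walls. By \eqref{eq:W}, this changes $W/2$ by
\begin{equation}\label{eq:flip}
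\pm\alpha j+(e-1)(2+\alpha),
\end{equation}
with the plus sign for a $y$-segment.

If $a$ maximizes $\phi$, the case $e=2$ shows that a $y$-segment of length $v$ carries at least $c_y(v)$ $y$-nodes, and an $x$-segment of length $u$ at least $c_x(u)$ $x$-nodes. These nodes fit in their segments exactly when $v\ge\ell^*$ and $u\ge2$.

Conversely, put $c_x(u)$ $x$-nodes anywhere in each $x$-segment. In a $y$-segment with sites $1,\dots,v$, put $y$-nodes on the sites $i$ with $\lceil\alpha i\rceil>\lceil\alpha(i-1)\rceil$. Every arc of $j$ sites now has more than $\alpha j-1$ nodes, and an initial arc has at least $\alpha j$. Put the remaining $c_y(v)-\lceil\alpha v\rceil\ge2$ nodes on the last vacant sites. A final arc either was full or gains a node, so it too has at least $\alpha j$. By \eqref{eq:flip}, no flip of an arc within a segment raises $\phi$.

For any state $b$, cut the set where $b$ differs from $a$ into maximal arcs within segments of $a$. Their effects on $\phi$ add, except at a wall whose endpoints both flip. That edge still pays $0$, whereas the sum credits it with a gain. Hence $\phi(b)\le\phi(a)$.
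\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $K$ be the convex hull of the points $z_p=(c_p/n_p,\,g_p/n_p)$. The highest point of a convex polygon in the half-plane $c\le\gamma$ can be taken at a vertex or where an edge crosses the line $c=\gamma$. These are the two cases of \eqref{eq:prog}, so
\begin{equation}\label{eq:hull}
G_\SI=\sup\{g:(c,g)\in K,\ c\le\gamma\}.
\end{equation}
The cost and gain per agent of a concatenation form a point of $K$. Lemma~\ref{lem:static} and \eqref{eq:g} therefore give the lower bound for nonconstant stable states.

For the constant states, let $\theta=\min\{1,\gamma/\alpha\}$, with $\theta=1$ if $\alpha=0$. The pattern with $v=\lfloor\theta t\rfloor$ and length $t+\lceil\sqrt t\,\rceil$ costs at most $\gamma t+6$, so its surplus is positive for large $t$. Letting $t\to\infty$ gives
\begin{equation}\label{eq:long}
G_\SI\ge-\alpha(1-\theta)=\min\{0,\gamma-\alpha\}.
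\end{equation}
Any stable $a$ has $\phi(a)\ge\phi(\vec x)$. By \eqref{eq:W} this gives $\alpha Y+(2+\alpha)m\le|S_y|\le\gamma n$, that is,
\begin{equation}\label{eq:budget}
g(a)/n\le\gamma-\alpha .
\end{equation}
A constant state also has $g(a)\le0$, so if it is stable then $g(a)/n\le G_\SI$.

For tightness, let $\sum_p\lambda_pz_p$ be a point of $K$ with first coordinate at most $\gamma$. Concatenate $\lfloor\lambda_pn/n_p\rfloor$ copies of each $p$, and add the $O(1)$ leftover agents to an $x$-segment. Since $c_x$ is nonincreasing, the cost is at most $\gamma n$, and Lemma~\ref{lem:static} applies. The gain per agent tends to the second coordinate of the point.
\end{proof}

\section{Proofs: Dynamic Policies}

\subsection{Preliminary: Resistances and a Cut}

A flip has \emph{resistance} $r$ if its probability is asymptotic to a positive constant times $e^{-\beta r}$. It is \emph{free} if $r=0$. Resistances add along paths. Under a given placement, $r$ is the positive part of the utility that the agent gives up:
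\[
\begin{array}{cc|ccc}
\text{flip}&\text{neighbors}&\text{no node}&y\text{-node}&x\text{-node}\\\hline
y\to x&y,y&2&3&1-\alpha\\
y\to x&x,y&0&1-\alpha&0\\
x\to y&x,y&\alpha&0&1+2\alpha\\
x\to y&x,x&2+2\alpha&1+2\alpha&3+3\alpha
\end{array}
\]
An agent that disagrees with both neighbors always flips for free. Under a random placement, $r$ is the minimum over the support. Only the first and last rows increase $m$, so \emph{every flip that increases $m$ has resistance at least $1-\alpha$}.

We use Young's theorem \cite{Young} in the following form. Take the recurrent classes of the graph of free flips. Give each ordered pair of classes a weight, namely the least resistance of a path from the first to the second. Among the spanning trees on the classes that are directed toward a root, consider those of least total weight. Then the stationary distribution converges as $\beta\to\infty$, and the stable states are the members of the roots of these trees.

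Call an agent \emph{guarded} at a state if, with probability one, it carries a node of its current action.

\begin{lemma}\label{lem:cut}
Let $a$ be stable under a dynamic policy.
\begin{enumerate}
\item Every state reached from $a$ by free flips is stable.
\item No path of resistance below $1-\alpha$ leads from $a$ to a state with smaller $m$.
\item All segments of $a$ have length at least $2$. Both agents of a $y$-segment of length $2$ are guarded. If $\alpha<1/2$, so are both agents of an $x$-segment of length $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The stationary distribution $\mu$ and transition matrix $P$ satisfy $\mu(b')\ge\mu(b)P(b,b')$. This gives 1). It also shows that if a path of resistance $r$ from $a$ leaves the set $\{b:m(b)\ge m(a)\}$, then the stationary flow out of this set is at least a positive constant times $e^{-\beta r}$. The flow into the set is $O(e^{-\beta(1-\alpha)})$. The two flows are equal, which gives 2). A segment violating 3) could be erased with resistance $0$, or in the last case at most $\alpha<1-\alpha$.
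\end{proof}

\subsection{Proof of Theorem~\ref{thm:dynamic}}

Step 1 proves the lower bound by counting guards. Step 2 gives a policy that makes a target stable, and Step 3 checks its budget.

\medskip
\noindent\textbf{Step 1: Counting guards.}
Let $a$ be stable and put $B=\gamma n$. Constant states have $g(a)\le0\le G_\DI$, so assume $m\ge1$. Starting from $a$, flip unguarded $y$-agents at walls for as long as possible. These flips are free. By Lemma~\ref{lem:cut}, the final state is stable and has the same $m$. All $2m$ ends of its $y$-segments are guarded. Together with Lemma~\ref{lem:cut} for $a$, this gives
\begin{equation}\label{eq:easy}
2m\le B,\qquad 2m\le X,\qquad 4m\le n .
\end{equation}
Hence $g(a)\le(2-\alpha)m\le nG_\DI$ when $\alpha\ge1/2$.

For $\alpha<1/2$ we need two more inequalities:
\begin{equation}\label{eq:hard}
12m\le B+2n,\qquad 22m\le3B+2n+2X+8 .
\end{equation}
Suppose the final state above has $k$ $x$-segments of length $2$. Then $B\ge2m+2k$ and $n\ge5m-k$, which gives the first.

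For the second, let $u_1,v_1,\dots,u_m,v_m$ be the lengths of the successive $x$- and $y$-segments of $a$. Put $d_j=8-u_j-v_j-u_{j+1}\le2$, with indices modulo $m$. Fix some disjoint triples of consecutive $x$-segments. Run the flipping process from $a$ again, with one restriction: an $x$-segment of current length $2$ may grow only if it is an outer member of a triple, and only toward the middle member.

In the final state each $x$-segment accounts for two guarded agents: its own if it has length $2$, and otherwise its two neighbors. This counts $2m$ distinct agents. Any guarded $y$-agent next to an $x$-segment of length $2$ is \emph{extra}. We claim that the $j$th $y$-segment, if it lies inside a triple, contains at least $d_j$ extra agents. Only two cases can have $d_j>0$.
\begin{itemize}
\item If $v_j=2$, the segment never shrinks and both its agents are guarded. An adjacent $x$-segment of length $2$ therefore never grows, and there are at least $d_j$ of these.
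\item Let $(u_j,v_j,u_{j+1})=(2,3,2)$. If the outer member never grows, its inward neighbor is guarded and extra. If it grows, the $y$-segment shrinks to length $2$, and its agent next to the middle member is extra.
\end{itemize}
Apply the claim three times, to the triples $\{j,j+1,j+2\}$ with $1\le j\le m-2$ in each residue class modulo $3$. Adding the results,
\[
3(B-2m)\ge\sum_{j=1}^{m-2}(d_j+d_{j+1})\ge2(8m-n-X)-8,
\]
which proves \eqref{eq:hard}.

Put $\nu=m/n$. Then \eqref{eq:easy} and \eqref{eq:hard} give $\nu\le\nu_1$ and $X/n\ge2\nu+9[\nu-\nu_0]_+-4/n$. Hence
\begin{equation}\label{eq:lp}
\frac{g(a)}n\le(2-\alpha)\nu-9\alpha[\nu-\nu_0]_++\frac{4\alpha}n\le G_\DI+\frac2n .
\end{equation}

\medskip
\noindent\textbf{Step 2: Building a target.}
We use the following blocks. Step 3 will justify the node counts.
\[
\begin{array}{l|l|ccc}
\text{range}&\text{block}&\text{length}&\text{nodes}&\text{gain}\\\hline
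\text{all }\alpha&y&1&0&0\\
\alpha\ge1/2&x^2y^2&4&2&2-\alpha\\
\alpha<1/2&x^2y^4&6&2&2-\alpha\\
\alpha<1/5&x^3y^2&5&2&2-2\alpha\\
\alpha<1/2&x^2y^3x^2y^2&9&6&4-2\alpha\\
\alpha<1/2&x^2y^2&4&4&2-\alpha
\end{array}
\]
As a function of $\gamma$, $G_\DI$ interpolates linearly between the points (nodes/length, gain/length) of the blocks in range. For $\alpha\ge1/2$ it is constant beyond $\gamma=1/2$. We can therefore fill $n-\sqrt n+O(1)$ sites with at most two runs of identical blocks, with total gain $nG_\DI+o(n)$ and total node count at most $\gamma(n-\sqrt n)$. Fill the other sites with $y$, and call the result $a$. Let $I_1,\dots,I_m$ be its $x$-segments in order. Let $a^k$ play $x$ exactly on $I_1\cup\dots\cup I_k$, so that $a^0=\vec y$ and $a^m=a$.

The \emph{basic defense} is the following rule. If $\alpha\ge1/2$, guard both ends of every $y$-segment. If $\alpha<1/2$, guard both agents of every segment of length $2$, and both neighbors of every longer $x$-segment. Let $\Omega_k$ be the set of states reachable from $a^k$, under the basic defense, with total resistance below $1-\alpha$.

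If $\alpha\ge1/2$, the resistance table gives $\Omega_k=\{a^k\}$. If $\alpha<1/2$, such a path has only two kinds of steps:
\begin{itemize}
\item an $x$-segment of length $2$ \emph{grows}, for free, into a $y$-segment of length at least $3$;
\item an $x$-segment of length $3$ \emph{shrinks}, with resistance $\alpha$.
\end{itemize}
There are fewer than $1/\alpha$ shrinking steps, so each wall moves a bounded distance. In both cases the states of $\Omega_k$ have $2k$ walls and no segment of length $1$. For large $n$ we can thus choose an arc $T$ of
\begin{equation}\label{eq:tau}
\tau=1+\lceil6/(1-\alpha)\rceil
\end{equation}
agents that play $y$ throughout every $\Omega_k$.

Our policy keeps $y$-nodes on $T$ at all times and uses the basic defense on each $\Omega_k$. It also \emph{pushes} at most one agent, by giving it a node of the opposite action in place of any guard.
\begin{enumerate}
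\item On $\Omega_k\setminus\{a^k\}$, push the flip that leads one step back toward $a^k$, in a fixed tree of least-resistance paths from $a^k$ under the basic defense.
\item At $a^k$ with $k<m$, push the first agent of $I_{k+1}$. This flip has resistance $1-\alpha$. At the state it produces, push the second agent of $I_{k+1}$. That flip is free and leads into $\Omega_{k+1}$.
\item At any state outside the sets $\Omega_k$ that is not covered by 2) and is not $\vec x$, push an $x$-agent that has a $y$-neighbor.
\end{enumerate}

The flips pushed in 1) and 3) are free, and those in 3) reduce $X$. So every state other than $\vec x$ has a free path to some $a^k$. The flips in 1) lead to states that were already reachable at least as cheaply. So leaving $\Omega_k$ from $a^k$ still has resistance at least $1-\alpha$. The recurrent classes are therefore $\{\vec x\}$ and classes $E_0,\dots,E_m$ with $a^k\in E_k\subseteq\Omega_k$. Every edge between classes has weight at least $1-\alpha$, and $E_k\to E_{k+1}$ has exactly this weight.

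An edge out of $\{\vec x\}$ has weight at least $1+2\alpha$. Flipping an agent of $T$ attains this weight for some edge $\{\vec x\}\to E_j$. A path from $E_k$ to $\vec x$ must break all $\tau-1$ pairs of adjacent $y$'s in $T$. A flip that breaks such a pair has resistance at least $1-\alpha$ and breaks at most two. So an edge into $\{\vec x\}$ has weight at least $3>1+2\alpha$.

A spanning tree has $m+1$ edges, and at least one touches $\{\vec x\}$. Its weight is thus at least $m(1-\alpha)+1+2\alpha$. The path $E_0\to\dots\to E_m$ together with $\{\vec x\}\to E_j$ attains this weight. By Young's theorem, $a$ is stable.

\medskip
\noindent\textbf{Step 3: The budget.}
On $\Omega_k$ the basic defense uses two nodes per $x$-segment. If $\alpha<1/2$, it uses one more for each wall between two segments of length $2$. We charge such a wall to the block containing its $x$-segment.

Fix a state of $\Omega_k$ and a path to it as in the definition of $\Omega_k$. Call a block \emph{regular} if it and its two neighbors are of the same type, are fully present in $a^k$, and have no $x$-segment that shrinks on the path. All but $O(1)$ of the blocks containing $I_1,\dots,I_k$ are regular. Each $x$-segment in or next to a regular block grows at most once. The charges to a regular block are as follows.
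\begin{itemize}
\item $x^2y^4$: none. If its $x$-segment has not grown, both adjacent $y$-segments have length at least $3$.
\item $x^3y^2$: none, since its $x$-segment keeps length $3$.
\item $x^2y^3x^2y^2$: two. Its $x$-segments can grow only into the $y^3$, and at most one does. If neither does, the two outer walls are charged. Otherwise the two walls of the other $x$-segment are charged.
\item $x^2y^2$: at most two.
\end{itemize}
These agree with the table. Including $T$ and the push, the policy uses at most $\gamma(n-\sqrt n)+O(1)$ nodes, which is at most $\gamma n$ for large $n$. Since $g(a)/n\to G_\DI$, the theorem follows from \eqref{eq:g}.\hfill$\blacksquare$

\medskip
\noindent\emph{Remark.} The failure of \cite[Thm.~3.2]{PCBAM} does not depend on ties among stable states. Let $\alpha>1/2$ and $\gamma\ge2/5$, and build $a$ from blocks $x^2y^3$. At each state obtained from $a$ by flipping an end of a $y$-segment, use the basic defense and push that agent back. Edges out of $E_m=\{a\}$ now weigh at least $\min\{\alpha,2-2\alpha\}>1-\alpha$, so the tree count makes $a$ the only stable state. Its gain per agent tends to $(2-\alpha)/5$, whereas $G'\le(2-\alpha)/(\ell^*+2)$ and $\ell^*\ge6$.

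\subsection{Proof of Theorem~\ref{thm:compare}: The Uninformed Limit}\label{sec:uninf}

Given an uninformed policy, let $T$ be the set of agents that carry a $y$-node with probability one. Order the ring so that $T$ is an arc. An $x$-segment inside $T$ can be erased for free, and so can a $y$-segment disjoint from $T$. By Lemma~\ref{lem:cut}, a stable state has neither. It follows that $m\le1$: two $x$-segments would both meet the complementary arc and enclose a $y$-segment within it. By \eqref{eq:g}, $\eta_\DU(n)\ge(1-3/n)/(1+\alpha)$.

Conversely, keep $y$-nodes on a set $T$ of $\tau$ agents, with $\tau$ as in \eqref{eq:tau}, and put one more on a uniformly random other agent. In any ordering, every state but $\vec x$ has a free path to $\vec y$. The recurrent classes are $\{\vec x\}$ and $\{\vec y\}$, and the edge $\{\vec x\}\to\{\vec y\}$ has weight $1+2\alpha$.

On a path from $\vec y$ to $\vec x$, each agent of $T$ flips to $x$. That flip either has resistance at least $1-\alpha$ or lowers $m$. The path raises $m$ as often as it lowers it. So at least $\tau/2$ of its flips have resistance at least $1-\alpha$, and its total resistance is at least $3>1+2\alpha$. Thus $\vec y$ is the only stable state, and $\eta_\DU(n)\le1/(1+\alpha)$ once $\gamma n\ge\tau+1$.\hfill$\blacksquare$

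\section{Conclusion}

On a ring, the static bound follows from the effect of flipping one arc, and the dynamic bound from the resistance of creating one pair of walls. This confirms the static theorem and the crossover at $\gamma=\alpha$ found in \cite{PCBAM}. It also shows that a stationary informed adversary can do more damage than was claimed there. We have not determined the dynamic informed limit at $\alpha=0$, where unguarded walls move freely in both directions.

\appendix

\subsection{End of the Proof of Theorem~\ref{thm:compare}}

By Theorem~\ref{thm:static}, we must show that $G_\SI$ has the sign of $\gamma-\alpha$. For $\gamma\le\alpha$, that theorem together with \eqref{eq:long} and \eqref{eq:budget} gives $G_\SI=\gamma-\alpha$. Now let $\gamma>\alpha$. The points $z_p$ for $p=x^2y^v$ tend to $(\alpha,0)$ as $v\to\infty$ and have positive second coordinate. So $G_\SI>0$ by \eqref{eq:hull}.\hfill$\blacksquare$

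\subsection{Proof of Corollary~\ref{cor:sat}}

We have $\ell^*-1<c_y(\ell^*-1)\le c_y(\ell^*)\le\ell^*$. The pattern $x^2y^{\ell^*}$ therefore gives the point $z^*=(\gamma^*,(2-\alpha)/(\ell^*+2))$. Every other $z_p$ has height at most $(2-\alpha)/(\ell^*+3)$, and a feasible combination in \eqref{eq:hull} puts weight at most $\gamma/\gamma^*$ on $z^*$. This proves the first claim. If $\gamma\le\gamma^*$, any feasible point can be moved toward $z^*$, without losing height, until it lies on the line $c=\gamma$. Vertices on that line have $s_p=0$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:old}}

Give each pattern the cost used in $G'$, and set $(m,X,n,B)=(1,u,u+v,c_p)$. Then \eqref{eq:easy} holds. If $\alpha<1/2$, then \eqref{eq:hard} holds without the constant $8$, because $v\ge\ell^*\ge3$ and $u=2$ forces $c_p=4$. These inequalities are homogeneous and linear, so they pass to the combinations in \eqref{eq:prog}. The computation of Step 1, now with no error term in \eqref{eq:lp}, gives $G'\le G_\DI$.

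If $\alpha\ge1/2$ and $\gamma\le2/(\ell^*+2)$, the patterns $x^2y^v$ admit a combination with zero surplus. Its gain per agent is $(2-\alpha)\gamma/2=G_\DI$.

Finally let $\alpha=\gamma=1/4$. Then $g_p=(9-u)/4$, while $c_p=4$ for $u\le4$ and $c_p=2$ for $u\ge5$. So $g_p\le c_p/2$ and $G'\le\gamma/2=1/8$. The pattern $x^5y^3$ has zero surplus and attains this value. On the other hand $\nu_1=1/8<\nu_0$, so $G_\DI=7/32$. The corresponding efficiencies are $7/10$ and $5/8$.\hfill$\blacksquare$

\end{document}
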